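\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\est}{\mathbf{Est}}
\newcommand{\AIR}{\mathsf{AIR}}
\newcommand{\air}{\mathsf{air}}
\newcommand{\dig}{\mathsf{dig}\text{-}\mathsf{dec}_\eta}
\newcommand{\tD}{\overline{D}}
\newcommand{\av}{\mathsf{av}}
\newcommand{\sq}{\mathsf{sq}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
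\newcommand{\calA}{\mathcal{A}}
\newcommand{\post}{\rho^{\mathrm{post}}}
\newcommand{\tilt}{\rho^{\mathrm{tilt}}}
\newcommand{\clip}{\rho^{\mathrm{clip}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\PU}{\textsc{PosteriorUpdate}}

\title{A Short Proof of the Dig-DEC Regret Bound\\ with Applications in Hybrid MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit model-free learning with the dual information gain decision-estimation coefficient (Dig-DEC). \citet{lwz} bounded the regret by $T\cdot\dig+\est/\eta$, where $\est$ has order $T^{1/3}\log|\Phi|$ for average estimation error and $\log^2|\Phi|$ for squared estimation error. From this they derived the first model-free guarantees for general MDP classes with fixed transitions, adversarial linear rewards and bandit feedback.

We give a short proof of these guarantees. We keep the decision rule and replace the posterior update by a weighted average of two or three explicit distributions. By concavity of the logarithm, each distribution can be analyzed separately in a few lines. The proof needs no mirror descent, no Freedman-type inequality and no high-probability event.

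A single decoupling argument then bounds the coefficient for bilinear classes and coverable MDPs, with stochastic or adversarial rewards. It is also sharper. For example, the regret in Bellman-complete coverable hybrid MDPs drops from $T^{3/4}$ to $T^{2/3}$.
\end{abstract}

\section{Introduction}

The decision-estimation coefficient (DEC) of \citet{foster21} splits regret into a cost of exploration and a cost of estimation. When the learner estimates a full model, the second cost grows with the model class. \citet{foster23} showed that, with optimism, it suffices to estimate a value function. In a related line of work, \citet{lg21}, \citet{foster22} and \citet{xz23} handled adversarial environments through information gain about the best policy. \citet{lwz25} extended that approach to \emph{hybrid} MDPs, whose transitions are fixed and whose rewards are adversarial.

\citet{lwz}, henceforth LWZ, joined the two lines. Their Dig-DEC charges for both information gain and Bellman error, so the learner's belief has to keep two cumulative errors small at once. LWZ achieve this by mirror descent with composite terms, second-order corrections and a bonus, analyzed through several martingale inequalities. A separate argument bounds the coefficient in hybrid MDPs. We know of no later simplification. \citet{xu26} gives a general account of the log-potential identity behind such algorithms, and \citet{lwzhou} obtain $\sqrt T$ regret efficiently in the special case of linear MDPs.

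This paper contains three things.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item \textbf{A short proof of the regret bound} (Theorems~\ref{thm:general}, \ref{thm:av} and~\ref{thm:sq}). Each requirement on the belief suggests its own update, and we average these updates. One telescoping sum then pays for all of them. Each bound on $\est$ takes less than a page.
\item \textbf{A short proof of the bounds for hybrid MDPs} (Theorems~\ref{thm:dec} and~\ref{thm:hybrid}). Decoupling in $L^1$ instead of $L^2$ treats all the classes together and improves the exponents.
\item \textbf{A correction concerning batching.} For average error, the algorithm of LWZ repeats one policy for a whole epoch. It has linear regret if the adversary reacts inside the epoch, so its guarantee must be read as excluding this. A small variant attains the rates that LWZ state for hybrid MDPs even against such an adversary.
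\end{itemize}
As in LWZ, ``model-free'' refers to the absence of the size of the model class from the bounds, and computation is not considered. Section~\ref{sec:compare} compares the two proofs and lists the ideas we borrow.

\section{Preliminary}

In decision making with structured observations \citep{foster21}, there is a finite policy set $\Pi$ and a model class $\calM$. A model $M$ gives each policy a value $V_M(\pi)\in[0,1]$ and a law $M(\cdot|\pi)$ on an observation space $\calO$. These laws have densities with respect to a common probability measure, and $\E^{\pi,M}$ denotes expectation under $M(\cdot|\pi)$. In round $t\le T$ the environment picks $M_t$, the learner picks $\pi_t$, and $o_t\sim M_t(\cdot|\pi_t)$ is revealed. The symbol $\lesssim$ hides absolute constants only.

An episodic MDP has $H$ disjoint layers of states, a fixed initial state $s_1$ and an action set $\calA$. A model is a pair $(P,R)$ of a transition kernel and a reward function. The observation is the trajectory $(s_h,a_h,r_h)_{h\le H}$. Its total reward lies in $[0,1]$ and has mean $V_M(\pi)$. We write $d_h^{\pi,M}$ for the law of $(s_h,a_h)$.

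\subsection{$\Phi$-Restricted Learning}

\begin{definition}[\citealp{lwz25}]
Let $\Phi$ be a finite family of disjoint nonempty subsets of $\calM\times\Pi$, called \emph{infosets}, such that all pairs in an infoset $\phi$ have the same policy $\pi_\phi$. Write $M\in\phi$ for $(M,\pi_\phi)\in\phi$. A \emph{$\Phi$-restricted environment} fixes $\phi^\star\in\Phi$ and then picks each $M_t\in\phi^\star$ based on the history. The regret is $\Reg=\sum_{t=1}^T\big(V_{M_t}(\pi_{\phi^\star})-V_{M_t}(\pi_t)\big)$.
\end{definition}

We assume $|\Phi|\ge2$ and put $\Lambda=\log|\Phi|$. Fix $\eta>0$ and a bounded discrepancy $\tD^\pi(\phi\|M)\ge0$. Let $\nu$ range over finitely supported laws of pairs $(\phi,M)$ with $M\in\phi$, and let $\nu(\cdot|\pi,o)$ be the posterior of $\phi$. For $p\in\Delta(\Pi)$ and $\rho\in\Delta(\Phi)$, LWZ define
\begin{gather*}
\AIR(p,\nu;\rho)=\E_{\pi\sim p}\E_{(\phi,M)\sim\nu}\Big[V_M(\pi_\phi)-V_M(\pi)-\tfrac1\eta\E^{\pi,M}\KL\big(\nu(\cdot|\pi,o),\rho\big)-\tfrac1\eta\E_{\psi\sim\rho}\tD^\pi(\psi\|M)\Big],\\
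\air(\rho)=\min_p\sup_\nu\AIR(p,\nu;\rho),\qquad \dig=\sup_\rho\air(\rho).
\end{gather*}

\subsection{Results in \citet{lwz}}

The main result of LWZ is the guarantee $\E[\Reg]\le T\cdot\dig+\E[\est]/\eta$, together with posterior updates that make $\est$ small for two choices of $\tD$ (their Theorems 6, 7 and 11). Its principal consequence is the list of regret bounds for hybrid MDPs in their Table~2. We prove both, using simpler updates. We do not revisit their comparisons of Dig-DEC with optimistic DEC and with the Bellman-eluder dimension. Any upper bound on $\dig$ can be inserted into our theorems.

\section{Settings and Assumptions}\label{sec:settings}

Both MDP settings are described by vector-valued functions $f_\phi(s,a)\in\R^N$, an observed signal $y_h\in\R^N$, and a parameter $\theta_M\in\R^N$.

\subsection{The Stochastic Setting}
Here $M_t=M^\star$ for all $t$. The models in an infoset $\phi$ share an optimal $Q$-function $f_\phi$, and $\pi_\phi$ is greedy for it. Set $N=1$, $y_h=r_h$ and $\theta_M=1$.

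\subsection{The Hybrid Setting}
Here $\calM=\mathcal P\times\mathcal R$ and $M_t=(P^\star,R_t)$. An infoset consists of a policy, a set of transitions, and all rewards.

\begin{assumption}[Linear rewards]\label{as:lin}
Mean rewards have the form $\varphi(s,a)^\top\theta_M$, where $\varphi(s,a)\in\R^N$ is known, $\theta_M$ depends only on $R$, and $\|\theta_M\|\le1$. With $y_h=\varphi(s_h,a_h)$, the vector $f_\phi(s,a)=\E^{\pi_\phi,M}[\sum_{i\ge h}y_i\mid s_h=s,a_h=a]$ is the same for all $M\in\phi$.
\end{assumption}

This is Assumptions 2--4 of LWZ with the scaling made explicit. Their proofs bound the Bellman error of a reward by the Euclidean norm of $d$ coordinate errors, which corresponds to $N=d$ and $\|\theta_M\|\le1$. We also allow $N=dH$, which covers layer-dependent parameters by stacking.

In both settings let $f_\phi(s)=\E_{a\sim\pi_\phi(s)}f_\phi(s,a)$, with $f_\phi=0$ after layer $H$. Define the \emph{predicted value} and the \emph{Bellman residual}
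\[
v_\phi(M)=\theta_M^\top f_\phi(s_1)\in[0,1],\qquad b_h(\psi,\phi;o)=f_\psi(s_h,a_h)-y_h-f_\phi(s_{h+1}).
\]
If $M\in\phi$, then $v_\phi(M)=V_M(\pi_\phi)$. We call $\Phi$ \emph{Bellman complete} if for every $M$ and $\phi$, some $\calT_M\phi\in\Phi$ satisfies $\E^{M}[b_h(\calT_M\phi,\phi;o)\mid s_h,a_h]=0$ for all $h$. By the Bellman equation we may take $\calT_M\phi=\phi$ when $M\in\phi$. In the hybrid setting we take $\calT_M$ to depend on $P$ only.

\section{General Framework}\label{sec:framework}

This section applies to any $\Phi$-restricted environment. The decision step is the usual exploration-by-optimization step \citep{lg21,foster22,xz23}. Its proof is in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:step}
Let $\rho$ have full support and let $p$ attain $\air(\rho)$. There is a kernel $q:\Pi\times\calO\to\Delta(\Phi)$ such that for all $\phi$ and all $M\in\phi$,
\begin{equation}\label{eq:step}
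\E_{\pi\sim p}\Big[V_M(\pi_\phi)-V_M(\pi)-\tfrac1\eta\E^{\pi,M}\log\frac{q(\phi|\pi,o)}{\rho(\phi)}-\tfrac1\eta\E_{\psi\sim\rho}\tD^\pi(\psi\|M)\Big]\le\air(\rho).
\end{equation}
If $\nu$ maximizes $\AIR(p,\cdot\,;\rho)$, then $q(\cdot|\pi,o)=\nu(\cdot|\pi,o)$ almost surely under $p$ and $\nu$.
\end{lemma}

By the last sentence, Algorithm~\ref{alg} is the framework of LWZ.

\begin{algorithm}[H]
\caption{General framework with epoch length $\tau$}\label{alg}
Let $\rho_1$ be uniform on $\Phi$.\\
\For{$k=1,2,\dots$}{
Take $p_k,q_k$ from Lemma~\ref{lem:step} with $\rho=\rho_k$.\\
Draw $\pi_k\sim p_k$ and play it in the $\tau$ rounds $t\in I_k$ of epoch $k$.\\
Let $\post_k=\frac1\tau\sum_{t\in I_k}q_k(\cdot|\pi_k,o_t)$, and compute $\rho_{k+1}$ by \PU.
}
\end{algorithm}

We assume that the models of an epoch are chosen at its start, from the earlier history. This is no restriction if $\tau=1$ or if the setting is stochastic. Section~\ref{sec:av} shows that it cannot be dropped in general. Define
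\[
\est=\sum_k\sum_{t\in I_k}\E_{\pi\sim p_k}\Big[\E^{\pi,M_t}\log\frac{q_k(\phi^\star|\pi,o)}{\rho_k(\phi^\star)}+\E_{\phi\sim\rho_k}\tD^\pi(\phi\|M_t)\Big].
\]
Summing \eqref{eq:step} over the pairs $(\phi^\star,M_t)$ gives the following theorem.\footnote{LWZ state this step for any differentiable convex penalty $D^\pi(\nu\|\rho)$, with $\est$ written through its Bregman divergence. For a point mass $\delta$ and a maximizer $\nu$, it is the first-order condition $\AIR(p,\delta;\rho)+\frac1\eta\E_{\pi\sim p}\mathrm{Breg}_{D^\pi}(\delta,\nu)=\AIR(p,\nu;\rho)+\inner{\nabla_\nu\AIR,\delta-\nu}\le\air(\rho)$. For the Dig-DEC penalty, their $\est$ is the one displayed here.}

\begin{theorem}\label{thm:general}
Algorithm~\ref{alg} satisfies $\E[\Reg]\le\E\big[\sum_k|I_k|\,\air(\rho_k)+\est/\eta\big]\le T\cdot\dig+\E[\est]/\eta$.
\end{theorem}

\subsection{Averaging of Updates}

It remains to choose $\rho_{k+1}$ so that $\est$ is small. For a random sequence $u=(u_k)$ in $\Delta(\Phi)$, define its \emph{gain}
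\[
G(u)=\E\sum_k\log\frac{u_k(\phi^\star)}{\rho_k(\phi^\star)}.
\]

\begin{lemma}[Averaging]\label{lem:mix}
If $\rho_{k+1}\propto\sum_iw_iu^i_k$ with constants $w_i>0$, then $\sum_iw_iG(u^i)\le\Lambda\sum_iw_i$.
\end{lemma}
\begin{proof}
Scale so that $\sum_iw_i=1$. By concavity, $\sum_iw_i\log\frac{u_k^i(\phi^\star)}{\rho_k(\phi^\star)}\le\log\frac{\rho_{k+1}(\phi^\star)}{\rho_k(\phi^\star)}$. The right side telescopes to at most $\Lambda$.
\end{proof}

To control a cost, it therefore suffices to find an update whose gain covers that cost and add it to the average. The logarithmic part of $\est$ is covered by $\post$. The discrepancy will be covered by an exponential tilt.

\begin{lemma}[Tilting]\label{lem:tilt}
Fix $\rho$ with full support. Let $L:\Phi\to[-1,1]$ be random with $\E L(\phi^\star)\le0$, and let $u\propto\rho e^{-L}$. Then $\E\log\frac{u(\phi^\star)}{\rho(\phi^\star)}\ge\inner{\rho,\E[L-L^2]}$.
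\end{lemma}
\begin{proof}
The logarithm equals $-L(\phi^\star)-\log\inner{\rho,e^{-L}}$. Use $-\log z\ge1-z$ and $e^{-L}\le1-L+L^2$.
\end{proof}

\subsection{\PU{} and Bounds for $\est$}

Both updates below contain a tilt of $\rho_k$. Hence each $\rho_k$ is bounded below by a positive constant, and the gains are well defined. The two theorems are proved in Appendix~\ref{app:est}.

\subsubsection{Average Estimation Error}\label{sec:av}

\begin{assumption}[Assumption 5 of LWZ]\label{as:av}
There are functions $\ell_h:\Phi\times\calO\to[-B,B]^N$, $h\le H$, with $\E^{\pi,M}\ell_h(\phi;o)=0$ for all $\pi$ whenever $M\in\phi$. For all $\pi$ and $\phi$, the mean $\E^{\pi,M_t}\ell_h(\phi;o)$ does not depend on $t$.
\end{assumption}

Let $\tD^\pi_\av(\phi\|M)=\frac1{B^2H}\sum_h\|\E^{\pi,M}\ell_h(\phi;o)\|^2$. LWZ take a maximum over the $N$ coordinates where we take a sum. The sum makes $\est$ larger and $\dig$ smaller, so the result below also gives their version.

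Take $\tau$ even. Let $U_{k,h}(\phi)$ and $U'_{k,h}(\phi)$ be the averages of $\ell_h(\phi;o_t)/B$ over the first and second halves of epoch $k$. The update is
\begin{equation}\label{eq:avupdate}
L_k(\phi)=\frac1{NH}\sum_h\inner{U_{k,h}(\phi),U'_{k,h}(\phi)},\qquad \tilt_k\propto\rho_ke^{-L_k/4},\qquad\rho_{k+1}\propto\post_k+8N\tilt_k.
\end{equation}

\begin{theorem}\label{thm:av}
Under Assumption~\ref{as:av}, Algorithm~\ref{alg} with $\tD_\av$ and update \eqref{eq:avupdate} has $\E[\est]\le11N\tau\Lambda+4NT/\tau^2$. In particular, $\tau=2\lceil T^{1/3}\rceil$ gives $\E[\est]\lesssim NT^{1/3}\log|\Phi|$.
\end{theorem}

\paragraph{Adversaries that react inside an epoch.}
Consider a two-armed bandit, which is a hybrid MDP with $H=1$ and zero Bellman residual. Let the adversary give both arms reward $0$ in the first round of an epoch. In the remaining rounds it gives reward $1$ to the arm that was not drawn, and $0$ to the other. The learner earns nothing, while the two arms together earn $T-\lceil T/\tau\rceil$. So any algorithm that repeats one arm for $\tau\ge2$ rounds, including the batched algorithm of LWZ, has linear regret against some arm.

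The remedy is to repeat policies less often. Let each epoch consist of $n$ rounds with independent draws from $p_k$, followed by $\tau$ rounds that repeat one further draw. Compute $\post_k$ by averaging over the first part, compute $L_k$ from the second part, and apply \eqref{eq:avupdate}.

\begin{proposition}\label{prop:adaptive}
Under Assumption~\ref{as:av}, against any adaptive adversary, this variant satisfies
\[
\E[\Reg]\le T\max\{\dig,0\}+\frac{11Nn\Lambda+4NT/\tau^2}\eta+\frac{\tau T}n .
\]
\end{proposition}

\subsubsection{Squared Estimation Error}

\begin{assumption}[Assumption 6 of LWZ]\label{as:sq}
There are functions $\xi_h:\Phi\times\Phi\times\calO\to[0,B^2]$, $h\le H$, and maps $\calT_M:\Phi\to\Phi$ such that $\calT_M\phi=\phi$ whenever $M\in\phi$, and $\calT_{M_t}$ does not depend on $t$. For all $\psi,\phi,\pi,M$, the difference $\zeta=\xi_h(\psi,\phi;o)-\xi_h(\calT_M\phi,\phi;o)$ satisfies $\E^{\pi,M}\zeta^2\le4B^2\,\E^{\pi,M}\zeta$.
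\end{assumption}

Let $\tD^\pi_\sq(\phi\|M)=\frac1{B^2H}\sum_h\E^{\pi,M}[\xi_h(\phi,\phi;o)-\xi_h(\calT_M\phi,\phi;o)]$. Take $\tau=1$, so that epochs are rounds. Put $\Delta_t(\psi,\phi)=\frac1{B^2H}\sum_h\xi_h(\psi,\phi;o_t)$. We estimate $\calT_{M_t}\phi$ by exponential weights with a constant rate:
\[
\mu_t(\psi|\phi)\propto\exp\Big(-\frac18\sum_{s<t}\Delta_s(\psi,\phi)\Big),\qquad L_t(\phi)=\Delta_t(\phi,\phi)-\E_{\psi\sim\mu_t(\cdot|\phi)}\Delta_t(\psi,\phi).
\]
Let $m_t(\phi)=\max_{s\le t}\rho_s(\phi)$ and $m_0=\rho_1$. The update is
\begin{equation}\label{eq:squpdate}
\tilt_t\propto\rho_te^{-L_t/16},\qquad\clip_t\propto\min\{\rho_t,m_{t-1}\},\qquad\rho_{t+1}\propto\post_t+32\,\tilt_t+96\Lambda\,\clip_t.
\end{equation}
The gain of $\tilt$ covers the discrepancy up to the error of $\mu_t$. That error adds up to $O(\Lambda)$ for each $\phi$, so it costs $O(\Lambda)\sum_\phi m_T(\phi)$ in total. The gain of $\clip$ covers $\sum_\phi m_T(\phi)$.

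\begin{theorem}\label{thm:sq}
Under Assumption~\ref{as:sq}, against any adaptive adversary, Algorithm~\ref{alg} with $\tD_\sq$ and update \eqref{eq:squpdate} has $\E[\est]\le192\Lambda^2+129\Lambda+48\lesssim\log^2|\Phi|$.
\end{theorem}

\begin{lemma}\label{lem:reduce}
In both settings of Section~\ref{sec:settings}, Assumption~\ref{as:av} holds with $\ell_h(\phi;o)=b_h(\phi,\phi;o)$ and $B\ge\sup\|b_h\|_\infty$. Under Bellman completeness, Assumption~\ref{as:sq} holds with $\xi_h=\|b_h\|^2$ and $B\ge\sup\|b_h\|$. In that case
$\tD_\sq^\pi(\phi\|M)=\frac1{B^2H}\sum_h\E^{\pi,M}\|(f_\phi-f_{\calT_M\phi})(s_h,a_h)\|^2$.
\end{lemma}

\section{Applications}

We use the following two structures in both settings, and assume $B,d\ge1$.

\begin{definition}[Bilinear class; \citealp{du21,lwz25}]\label{def:bil}
The class has bilinear rank $d$ if Assumption~\ref{as:av} holds and there are vectors $X_h(\phi;M),W_h(\phi;M)\in\R^d$ and policies $\pi_{\psi,h}\in\Pi$ such that, for all $\phi,\psi,M,h$,
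\begin{align*}
|v_\phi(M)-V_M(\pi_\phi)|&\le\textstyle\sum_i|\inner{X_i(\phi;M),W_i(\phi;M)}|,\\
|\inner{X_h(\psi;M),W_h(\phi;M)}|&\le\|\E^{\pi_{\psi,h},M}\ell_h(\phi;o)\|.
\end{align*}
It is \emph{on-policy} if $\pi_{\psi,h}=\pi_\psi$, and \emph{off-policy} otherwise.
\end{definition}

In LWZ, $\pi_{\psi,h}$ follows $\pi_\psi$ and switches to an estimation policy at step $h$. Like them, we pair a bilinear class with $\tD_\av$ in general. We may pair it with $\tD_\sq$ when $\Phi$ is Bellman complete and $\ell_h$ is the Bellman residual.

\begin{definition}[Coverability; \citealp{xie23}]
The class is $d$-coverable if for each $M$ and $h$ there is a probability measure $\omega$ with $d_h^{\pi,M}\le d\,\omega$ for all $\pi$. Here we always assume Bellman completeness and use $\tD_\sq$.
\end{definition}

\begin{theorem}\label{thm:dec}
For on-policy bilinear classes and coverable classes, let $\alpha=0$ and $\kappa=dB^2H^2$. For off-policy bilinear classes, let $\alpha\in(0,\frac12]$ and $\kappa=dB^2H^3/\alpha$. Let $m=0$ in the stochastic setting and $m=N$ in the hybrid setting. Then
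\[
\dig\le\alpha+5\kappa\eta+5m\sqrt{\kappa\eta}.
\]
\end{theorem}
The proofs for this section are in Appendix~\ref{app:dec}.

\subsection{Stochastic Settings}
Theorem~\ref{thm:dec} gives $\dig\lesssim dB^2H^2\eta$ for on-policy and coverable classes, and $\dig\lesssim\sqrt{dB^2H^3\eta}$ for off-policy classes. After tuning $\eta$, the regret has order $T^{2/3}$ and $T^{7/9}$ respectively with $\tD_\av$, and $\sqrt T$ and $T^{2/3}$ with $\tD_\sq$. These are the bilinear and coverable rows of Table~1 of LWZ.

\subsection{Hybrid Settings}

\begin{theorem}\label{thm:hybrid}
Consider the hybrid setting with $N\le dH$. Let $\gamma=2$ for on-policy and coverable classes, let $\gamma=3$ for off-policy classes, and put $C=d^3H^{\gamma+2}B^2$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item With $\tD_\sq$ and $z=C\Lambda^2/T$, we can achieve $\E[\Reg]\lesssim Tz^{1/(\gamma+1)}$ against any adaptive adversary.
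\item With $\tD_\av$ and $z=CN\Lambda/T^{2/3}$, we can achieve $\E[\Reg]\lesssim Tz^{1/(\gamma+2)}$ against any adaptive adversary. If the adversary does not react inside an epoch, we can achieve $\E[\Reg]\lesssim Tz^{1/(\gamma+1)}$.
\end{enumerate}
\end{theorem}

In the scaling of LWZ, residual coordinates are $O(1)$. Thus $B^2\lesssim1$ for $\tD_\av$ and $B^2\lesssim N$ for $\tD_\sq$, with an extra factor $|\calA|^2$ in the off-policy case. Table~\ref{tab} lists the resulting upper bounds $z_0\gtrsim z$. Every regret bound in Table~2 of LWZ equals $Tz_0^{1/(\gamma+2)}$, and is trivial if $z_0\ge1$. So Theorem~\ref{thm:hybrid} implies each of them, including the dependence on $d$, $H$, $|\calA|$ and $|\Phi|$.

\begin{table}[h]
\centering
\caption{Regret in hybrid MDPs with bandit feedback, showing the dependence on $T$. Rates in parentheses require that the adversary does not react inside an epoch.}\label{tab}
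\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
class & complete & $z_0$ & LWZ & this paper\\\hline
bilinear, on-policy & & $d^4H^5\Lambda/T^{2/3}$ & $(T^{5/6})$ & $T^{5/6}$, $(T^{7/9})$\\\hline
bilinear, off-policy & & $d^4H^6|\calA|^2\Lambda/T^{2/3}$ & $(T^{13/15})$ & $T^{13/15}$, $(T^{5/6})$\\\hline
bilinear, on-policy & \checkmark & $d^4H^5\Lambda^2/T$ & $T^{3/4}$ & $T^{2/3}$\\\hline
bilinear, off-policy & \checkmark & $d^4H^6|\calA|^2\Lambda^2/T$ & $T^{4/5}$ & $T^{3/4}$\\\hline
coverable & \checkmark & $d^4H^5\Lambda^2/T$ & $T^{3/4}$ & $T^{2/3}$\\\hline
\end{tabular}
\end{table}

\section{Comparison with the Prior Analysis}\label{sec:compare}

\paragraph{Estimation.}
LWZ bound $\est$ through fourteen lemmas (their Appendices D--G). These include three Freedman-type inequalities and a regret bound for composite mirror descent with second-order corrections. Their inner learners use losses weighted by $\rho_t$ and learning rates adapted to $\rho_t$. Here Lemmas~\ref{lem:mix} and~\ref{lem:tilt} replace the mirror descent analysis. The average case reduces to two moments of $L_k$. The squared case needs one exponential moment, and the inner learner no longer refers to $\rho_t$.

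We keep three ideas from earlier work. The product of two half-sample means is due to LWZ. So is the use of $\sum_\phi\max_t\rho_t(\phi)$: our $\clip$ is their bonus recast as a distribution. The inner learner for $\calT_M\phi$ goes back to \citet{az22} and \citet{foster23}. In addition, the exponential moment is the standard one for tempered posteriors \citep{zhang06}, and mixing a posterior with another distribution appears, for instance, in Soft-Bayes \citep{orseau17}.

\paragraph{The coefficient.}
For hybrid MDPs, LWZ use twelve further lemmas (their Appendix I), one of them imported from \citet{lwz25}. They exchange the minimum and maximum and introduce three auxiliary complexity terms, two of which are bounded separately for each class. Their decoupling is in $L^2$, as in \citet{rvr16}, and so calls for a second moment of the prediction error $v_\phi(M)-V_M(\pi_\phi)$. The structural assumptions naturally control its first moment. We therefore decouple in $L^1$, and each class then enters through the single inequality \eqref{eq:decouple}. The tool is the classical Auerbach basis, used as in the sensitivity bounds of \citet{ls10}.

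\section{Conclusion}
The Dig-DEC guarantee follows from averaging a few explicit updates and tracking the log-probability of the true infoset. An $L^1$ decoupling argument gives the applications to hybrid MDPs, with better rates. We do not know whether model-free learning can achieve $\sqrt T$ regret in general Bellman-complete coverable hybrid MDPs.

\appendix

\section{Estimation Procedures}\label{app:est}

Let $D_k(\phi)=\E_{\pi\sim p_k}\tD^\pi(\phi\|M_t)$ for $t\in I_k$. In both cases this does not depend on the choice of $t\in I_k$, and $D_k(\phi^\star)=0$. Let $\E_k$ condition on everything that precedes the draw of $\pi_k$, including the models already chosen.

\subsection{Average estimation error}

\begin{proof}[Proof of Theorem~\ref{thm:av}]
Fix a complete epoch $k$, an infoset $\phi$, a layer $h$ and a coordinate $j$. Write $U=U_{k,h}(\phi)_j$, $U'=U'_{k,h}(\phi)_j$ and $\mu=\E^{\pi_k,M_t}\ell_h(\phi;o)_j/B$. Each term of the two averages lies in $[-1,1]$ and has mean $\mu$ given $\pi_k$ and the past. So each average, given what precedes it, has mean $\mu$ and second moment at most $\mu^2+2/\tau$. Hence
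\[
\E_k[UU'\mid\pi_k]=\mu^2,\qquad\E_k[(UU')^2\mid\pi_k]\le(\mu^2+2/\tau)^2\le2\mu^2+8/\tau^2 .
\]
Now $L_k(\phi)$ is the average of these $NH$ products. Thus $\E_kL_k=D_k/N$ and, by Jensen's inequality, $\E_kL_k^2\le2D_k/N+8/\tau^2$. Lemma~\ref{lem:tilt} applied to $L_k/4$ gives
\[
\E_k\log\frac{\tilt_k(\phi^\star)}{\rho_k(\phi^\star)}\ge\frac{\inner{\rho_k,D_k}}{8N}-\frac1{2\tau^2}.
\]
If the last epoch is incomplete, use $\rho_k$ in place of $\tilt_k$ and of the missing terms of $\post_k$, and bound its $D_k$ by $N$. With $K$ complete epochs, Lemma~\ref{lem:mix} yields
\begin{equation}\label{eq:avkey}
G(\post)+\E\sum_k\inner{\rho_k,D_k}\le G(\post)+8N\,G(\tilt)+N+\frac{4NK}{\tau^2}\le11N\Lambda+\frac{4NK}{\tau^2}.
\end{equation}
By concavity of the logarithm, $\E[\est]$ is at most $\tau$ times the left side. Finally, $K\tau\le T$.
\end{proof}

\subsection{Squared estimation error}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
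Write $\calT=\calT_{M_t}$ and $X_t(\psi,\phi)=\Delta_t(\psi,\phi)-\Delta_t(\calT\phi,\phi)\in[-1,1]$. Assumption~\ref{as:sq} and Jensen's inequality give $\E_tX_t^2\le4\E_tX_t$. We have $D_t(\phi)=\E_tX_t(\phi,\phi)$. Define
\[
e_t(\phi)=\E_{\psi\sim\mu_t(\cdot|\phi)}\E_tX_t(\psi,\phi)\ge0,\qquad S_t=\sum_\phi m_t(\phi).
\]

\emph{The tilt.} Since $L_t(\phi)=X_t(\phi,\phi)-\E_{\psi\sim\mu_t(\cdot|\phi)}X_t(\psi,\phi)$, we have $\E_tL_t=D_t-e_t$ and $\E_tL_t^2\le8(D_t+e_t)$. In particular $\E_tL_t(\phi^\star)\le0$. Lemma~\ref{lem:tilt} applied to $L_t/16$ gives
\begin{equation}\label{eq:s1}
\E\sum_t\inner{\rho_t,D_t}\le32\,G(\tilt)+3\,\E\sum_t\inner{\rho_t,e_t}.
\end{equation}

\emph{The inner error.} Fix $\phi$ and let $W_t=\sum_\psi\exp(-\frac18\sum_{s\le t}X_s(\psi,\phi))$. Then $W_0=|\Phi|$, and $W_T\ge1$ because of the term $\psi=\calT\phi$. From $e^{-x}\le1-x+x^2$ on $[-1,1]$,
\[
\E_t\frac{W_t}{W_{t-1}}=\E_{\psi\sim\mu_t(\cdot|\phi)}\E_te^{-X_t(\psi,\phi)/8}\le1-\frac{e_t(\phi)}{16}\le e^{-e_t(\phi)/16}.
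\]
So $W_t\exp(\frac1{16}\sum_{s\le t}e_s(\phi))$ is a supermartingale, and $Y_\phi=\sum_te_t(\phi)$ satisfies $\E e^{Y_\phi/16}\le|\Phi|$. The inequality $x\le e^x$ at $x=Y_\phi/16-2\Lambda$ reads $Y_\phi\le32\Lambda+16|\Phi|^{-2}e^{Y_\phi/16}$. Since $\rho_t\le m_T\le1$,
\begin{equation}\label{eq:s2}
\E\sum_t\inner{\rho_t,e_t}\le\E\sum_\phi m_T(\phi)Y_\phi\le32\Lambda\,\E S_T+16 .
\end{equation}

\emph{The clip.} At each $\phi$, the numbers $\min\{\rho_t,m_{t-1}\}$ and $m_t$ have the same sum and the same product as $\rho_t$ and $m_{t-1}$. Therefore
\[
\frac{\clip_t(\phi^\star)}{\rho_t(\phi^\star)}=\frac{m_{t-1}(\phi^\star)}{m_t(\phi^\star)}\cdot\frac1{1-(S_t-S_{t-1})}\ge\frac{m_{t-1}(\phi^\star)}{m_t(\phi^\star)}\,e^{S_t-S_{t-1}}.
\]
Take logarithms and sum over $t$. As $S_0=1$ and $m_0=1/|\Phi|$, we get
\begin{equation}\label{eq:s3}
\E S_T\le G(\clip)+1+\Lambda .
\end{equation}

Finally, $\E[\est]=G(\post)+\E\sum_t\inner{\rho_t,D_t}$. By \eqref{eq:s1}--\eqref{eq:s3},
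\[
\E[\est]\le G(\post)+32\,G(\tilt)+96\Lambda\,G(\clip)+96\Lambda(1+\Lambda)+48 .
\]
By Lemma~\ref{lem:mix}, the first three terms total at most $(33+96\Lambda)\Lambda$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:framework}}\label{app:omitted}

We use the minimax theorem of \citet{fan53}. Let $\mathcal X$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $F:\mathcal X\times\mathcal Y\to\R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $F(q,\nu)$ be the left side of \eqref{eq:step} averaged over $(\phi,M)\sim\nu$. It is convex in $q$ and linear in $\nu$, and
\begin{equation}\label{eq:gibbs}
F(q,\nu)=\AIR(p,\nu;\rho)+\tfrac1\eta\,\E\,\KL\big(\nu(\cdot|\pi,o),q(\cdot|\pi,o)\big).
\end{equation}
For $\epsilon\in[0,1)$, the kernels with $q\ge\epsilon\rho$ form a convex, weakly compact set in $L^2$ of the dominating measure. On this set $F(\cdot,\nu)$ is lower semicontinuous, by Fatou's lemma and convexity. It is finite if $\epsilon>0$. The set contains $(1-\epsilon)\nu(\cdot|\pi,o)+\epsilon\rho$, so the minimax theorem gives a kernel with $\sup_\nu F(q,\nu)\le\air(\rho)-\frac1\eta\log(1-\epsilon)$. A weak limit point as $\epsilon\to0$ satisfies \eqref{eq:step}. If $\nu$ is a maximizer, the last term of \eqref{eq:gibbs} must then vanish.
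\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
The derivation of \eqref{eq:avkey} uses only Assumption~\ref{as:av} and the fact that $\post_k$ is a distribution, so it still applies. At most $\tau T/n$ rounds belong to the repeated parts, and each costs at most $1$. In every other round the policy is drawn after $M_t$ is chosen, so \eqref{eq:step} applies. By concavity, the estimation terms of those rounds total at most $n$ times the left side of \eqref{eq:avkey}. Now use $Kn\le T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The law of $b_h$ under $(\pi,M_t)$ does not depend on $t$. In the hybrid setting this is because $b_h$ involves only states and actions. The first claim is then the Bellman equation. For the second, put $b=b_h(\psi,\phi;o)$ and $b'=b_h(\calT_M\phi,\phi;o)$. The difference $b-b'=(f_\psi-f_{\calT_M\phi})(s_h,a_h)$ is a function of $(s_h,a_h)$, and $\E[b'\mid s_h,a_h]=0$. So $\zeta=\inner{b-b',b+b'}$ satisfies $\E\zeta=\E\|b-b'\|^2$ and $\zeta^2\le4B^2\|b-b'\|^2$.
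\end{proof}

\section{Relating Dig-DEC to Existing Complexities}\label{app:dec}

Fix $\rho$. Throughout this appendix $\psi\sim\rho$ is independent of all other variables. Let $p$ play $\pi_\psi$ with probability $1-\alpha$, and $\pi_{\psi,h}$ with probability $\alpha/H$ for each $h$.

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:sens}
Let $\mathcal G$ be a linear space of functions on the support of $\rho$, of dimension at most $m$, and let $i\in\{1,2\}$. There is a function $\sigma\ge0$ with $\E_\psi\sigma(\psi)\le m$ such that $|g(\phi)|^i\le\sigma(\phi)\,\E_\psi|g(\psi)|^i$ for all $g\in\mathcal G$ and all $\phi$ in the support.
\end{lemma}
\begin{proof}
For $i=2$, take an orthonormal basis $(g_j)$ of $\mathcal G$ in $L^2(\rho)$ and $\sigma=\sum_jg_j^2$, and apply Cauchy--Schwarz. For $i=1$, among bases of unit vectors in $L^1(\rho)$, take one whose determinant in fixed coordinates has largest absolute value. By Cramer's rule, every coefficient of $g$ in this basis is at most $\E_\psi|g(\psi)|$ in absolute value. Take $\sigma=\sum_j|g_j|$.
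\end{proof}

\begin{lemma}
For the classes in Theorem~\ref{thm:dec}, the prediction error $\delta(M)=\E_\psi|v_\psi(M)-V_M(\pi_\psi)|$ satisfies
\begin{equation}\label{eq:decouple}
\delta(M)^2\le\kappa\,\E_{\pi\sim p}\E_\psi\tD^\pi(\psi\|M)\qquad\text{for all }M.
\end{equation}
\end{lemma}
\begin{proof}
Fix $M$, and write $B^2H\tD^\pi(\phi\|M)=\sum_hD_h^\pi(\phi)$ for the sum of the nonnegative layer terms. Put $\pi_{\psi,h}=\pi_\psi$ for coverable classes. We claim that there are $\sigma_h\ge0$ with $\E_\psi\sigma_h(\psi)\le d$ such that, on the support of $\rho$,
\[
|v_\phi(M)-V_M(\pi_\phi)|\le\sum_h\Big(\sigma_h(\phi)\,\E_\psi D_h^{\pi_{\psi,h}}(\phi)\Big)^{1/2}.
\]
For a bilinear class, apply Lemma~\ref{lem:sens} with $i=2$ to the functions $\psi\mapsto\inner{X_h(\psi;M),w}$, $w\in\R^d$. Then use $\|\E^{\pi,M}\ell_h(\phi;o)\|^2\le D_h^\pi(\phi)$. This is an equality for $\tD_\av$, and for $\tD_\sq$ it follows from Lemma~\ref{lem:reduce} and Jensen's inequality.

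For a coverable class, telescoping gives $v_\phi(M)-V_M(\pi_\phi)=\sum_h\theta_M^\top\E^{\pi_\phi,M}(f_\phi-f_{\calT_M\phi})(s_h,a_h)$. Let $w_\phi$ be the density of $d_h^{\pi_\phi,M}$ with respect to $\E_\psi d_h^{\pi_\psi,M}$, chosen so that $\E_\psi w_\psi\le1$ everywhere. Cauchy--Schwarz gives the claim with $\sigma_h(\phi)=\E^{\pi_\phi,M}w_\phi(s_h,a_h)$. Indeed $\sigma_h(\phi)\le d\,\E_\omega w_\phi$, so $\E_\psi\sigma_h(\psi)\le d$.

Average the claim over $\phi\sim\rho$. By Cauchy--Schwarz, $\delta(M)^2\le dH\sum_h\E_{\phi\sim\rho}\E_\psi D_h^{\pi_{\psi,h}}(\phi)$. This is \eqref{eq:decouple} when $\pi_{\psi,h}=\pi_\psi$. Otherwise $p$ plays $\pi_{\psi,h}$ with probability $\alpha/H$, which costs a factor $H/\alpha$.
\end{proof}

\subsection{Bounding the coefficient and the regret}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Fix $\nu$ and draw $(\phi,M)\sim\nu$. Below, $\E$ and $\|\cdot\|_2$ refer to this draw, and $\nu_\Phi$ is the law of $\phi$. Let $I^\pi$ be the mutual information between $\phi$ and $o\sim M(\cdot|\pi)$. Then $\AIR(p,\nu;\rho)=\Gamma-Z/\eta$, where
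\[
\Gamma=\E V_M(\pi_\phi)-\E_{\pi\sim p}\E V_M(\pi),\qquad Z=\KL(\nu_\Phi,\rho)+\E_{\pi\sim p}I^\pi+\E_{\pi\sim p}\E_\psi\E\,\tD^\pi(\psi\|M).
\]
We may assume $Z<\infty$. Each of the three terms of $Z$ controls one error. Let $\epsilon$ be the total variation distance between $\nu_\Phi$ and $\rho$, and let $J(\phi)=\E_\psi\big|\E[V_M(\pi_\psi)\mid\phi]-\E V_M(\pi_\psi)\big|$. Then
\begin{equation}\label{eq:three}
\epsilon\le\sqrt{Z/2},\qquad\|J\|_2^2\le\tfrac12\E_\psi I^{\pi_\psi}\le Z,\qquad\|\delta\|_2\le\sqrt{\kappa Z}.
\end{equation}
The first bound is Pinsker's inequality. So is the second, since $V_M(\pi)$ is the mean of an observed variable in $[0,1]$ and $1-\alpha\ge\frac12$. The third is \eqref{eq:decouple}.

Let $g_\phi(\psi)=\E[v_\psi(M)\mid\phi]-\bar v(\psi)\in[-1,1]$, where $\bar v(\psi)=\E v_\psi(M)\in[0,1]$. Since $V_M(\pi_\phi)=v_\phi(M)$, we have $\E V_M(\pi_\phi)=\E g_\phi(\phi)+\E\bar v(\phi)$. Moreover,
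\[
\E\bar v(\phi)\le\epsilon+\E_\psi\bar v(\psi)\le\epsilon+\E\delta+\E_\psi\E V_M(\pi_\psi)\le\epsilon+\E\delta+\alpha+\E_{\pi\sim p}\E V_M(\pi).
\]
Hence $\Gamma\le\alpha+\epsilon+\E\delta+\E g_\phi(\phi)$.

To bound the last term, let $A(\phi)=\E_\psi|g_\phi(\psi)|$. The triangle inequality gives $A(\phi)\le J(\phi)+\E[\delta\mid\phi]+\E\delta$. So $\|A\|_2\le3\sqrt{\kappa Z}$ by \eqref{eq:three} and $\kappa\ge1$. The functions $g_\phi(\psi)=(\E[\theta_M\mid\phi]-\E\theta_M)^\top f_\psi(s_1)$ of $\psi$ lie in a space of dimension at most $m$. Lemma~\ref{lem:sens} with $i=1$ gives
\[
g_\phi(\phi)\le\min\{1,\sigma(\phi)A(\phi)\}\le\big(\sigma(\phi)A(\phi)\big)^{2/3}.
\]
The measure $w=\min\{\nu_\Phi,\rho\}$ has mass $1-\epsilon$. By H\"older's inequality,
\[
\E g_\phi(\phi)\le\epsilon+\inner{w,(\sigma A)^{2/3}}\le\epsilon+\inner{\rho,\sigma}^{2/3}\inner{\nu_\Phi,A^2}^{1/3}\le\epsilon+(9m^2\kappa Z)^{1/3}.
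\]
Altogether,
\[
\AIR(p,\nu;\rho)\le\alpha+\Big(3\sqrt{\kappa Z}-\frac Z{2\eta}\Big)+\Big((9m^2\kappa Z)^{1/3}-\frac Z{2\eta}\Big)\le\alpha+\frac92\kappa\eta+m\sqrt{18\kappa\eta}.
\]
The last step uses AM--GM for the first bracket. The second bracket is positive only if $Z^{2/3}<2\eta(9m^2\kappa)^{1/3}$, and then its first term is at most $m\sqrt{18\kappa\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
We may assume $z\le1$. For $C\eta\le1$, Theorem~\ref{thm:dec} with $m\le dH$ gives $\dig\lesssim(C\eta)^{1/\gamma}$, taking $\alpha=\frac12(C\eta)^{1/3}$ in the off-policy case. Set $C\eta=x^\gamma$ with $x\in(0,1]$. Theorems~\ref{thm:general}, \ref{thm:av} and~\ref{thm:sq} give $\E[\Reg]/T\lesssim x+z/x^\gamma$, and we choose $x=z^{1/(\gamma+1)}$. For the adaptive claim in (b), apply Proposition~\ref{prop:adaptive} with $\tau=2\lceil T^{1/3}\rceil$ and $n=\lceil\tau/x\rceil$. It gives $\E[\Reg]/T\lesssim x+z/x^{\gamma+1}$, and we choose $x=z^{1/(\gamma+2)}$.
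\end{proof}

\end{document}
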